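# Linear regularity in the mean: linear, semidefinite and analytic convex systems reduce to finitely many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let closed convex sets $C_t$ be indexed by a probability space, and let $C$ be their almost sure intersection. For $1\le p<\infty$, the family is $L^p$-regular with constant $\kappa$ if the distance to $C$ never exceeds $\kappa$ times the $L^p$ norm of the distances to the sets $C_t$. This is a standard hypothesis in the analysis of randomized methods for infinitely many constraints. We show that, for several basic kinds of constraints, it forces finitely many of them to define $C$. For half-spaces in a separable Hilbert space, $\kappa^{\max\{p,2\}}$ constraints suffice. In $\mathbb R^n$, with $C$ of codimension $c$, the bound is $\kappa^p+2c$ for convex real-analytic inequalities and $(1+\ln 2k)\kappa^p+2c$ for linear matrix inequalities of order $k$. The reduction fails for $C^\infty$ constraints in the plane. For half-spaces we also show that $O_p(\kappa^{2p})$ random constraints retain the constant up to a fixed factor, in any dimension. For $1\le p\le2$ this order is optimal in the worst case, even if the constraints may be selected and reweighted freely.

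**Key words.** weak sharp minima – linear regularity – integral error bounds – semi-infinite systems – Hoffman constant – random projections

## 1. Introduction

We study linear regularity for infinite collections of convex sets when the residual is an integral. Burke and Deng [4] identify the linear regularity of $C_1,\dots,C_N$ with the weak sharp minima property of a monotone norm of the vector of distances to these sets. For finitely many sets the choice of norm is immaterial. They observe that for infinite index sets the function space matters, and they close their paper by mentioning, without developing, error bounds with residual $\int_T h_+(t,x)\,dt$. The supremum norm is treated in [23]. Our subject is the inequality

$$\operatorname{dist}(x\mid C)\le\kappa\Big(\int_T\operatorname{dist}(x\mid C_t)^p\,d\mu(t)\Big)^{1/p}\qquad\text{for all }x,\tag{1}$$

where $\mu$ is a probability measure and $1\le p<\infty$.

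With $p=2$, this inequality has since become a basic assumption for methods that sample one constraint at a time, often with infinitely many constraints expressly allowed [17–19]. For random projections it characterizes uniform geometric convergence in expectation [12]. For finite families it follows from the classical criteria for linear regularity [2]. For infinite families there are examples where it fails [12]. There are also examples where it holds, such as uniformly distributed half-spaces through the origin of $\mathbb R^n$. We know of no earlier description of the infinite families that satisfy it.

Section 3 shows that (1) is a finiteness condition for convex analytic inequalities and for linear matrix inequalities in $\mathbb R^n$. For instance, if $C$ has interior and each $C_t$ is given by one convex analytic inequality, then at most $\kappa^p$ of the sets define $C$. This bound is attained, and it involves neither the dimension nor the complexity of the constraints. We then characterize (1) for semialgebraic sets, and for analytic constraints when $C$ is bounded: it holds if and only if some finite part of an independent sample is almost surely a linearly regular description of $C$. An example shows that analyticity cannot be weakened to $C^\infty$ smoothness.

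Section 4 treats linear inequalities in a separable Hilbert space. For $p=2$, the best $\kappa$ is the condition number that governs the randomized projection method of Leventhal and Lewis [14]. We prove that at most $\kappa^2$ of the inequalities then define $C$. To retain the constant as well, order $\kappa^4$ inequalities are sufficient and, in the worst case, necessary. For linear equations the corresponding order is $\kappa^2$, by the theorem of Batson, Spielman and Srivastava [1].

Section 5 applies these results to the integral functionals of [4] and to convergence rates. Section 2 contains the preliminaries.

## 2. Basic results and notation

Let $X$ be a separable real Hilbert space with closed unit ball $\mathbb B$. The tangent and normal cones to a convex set $D$ at $x$ are $T_D(x)$ and $N_D(x)$, and $u_+=\max\{u,0\}$, taken componentwise for vectors. A finite collection $\{D_i\}$ is *linearly regular* if $\operatorname{dist}(x\mid\bigcap_i D_i)\le K\max_i\operatorname{dist}(x\mid D_i)$ for some $K$ and all $x$. It is *boundedly linearly regular* if such a $K$ exists on each bounded set.

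Let $(T,\mu)$ be a complete probability space. Let $C_t\subset X$, $t\in T$, be nonempty closed convex sets such that $t\mapsto\operatorname{dist}(x\mid C_t)$ is measurable for each $x$. Set
$$C=\{x\mid x\in C_t\text{ for almost every }t\},$$
and assume that $\emptyset\ne C\ne X$. The set $C$ is closed and convex. By separability we may discard a null set of indices so that $C\subset C_t$ for every $t$. A *sample* is a sequence $t_1,t_2,\dots$ of independent indices with law $\mu$.

**Definition 1.** *The family $\{C_t\}$ is $L^p$-regular with constant $\kappa$ if (1) holds. It has gap $\delta>0$ if $\mu\{t\mid x\notin C_t\}\ge\delta$ for every $x\notin C$.*

Write $\rho_p(x)$ for the $L^p$ norm in (1). Then (1) says that $C$ is a set of weak sharp minima for the convex function $\rho_p$ with modulus $1/\kappa$. For $p<q$ we have $\rho_p\le\rho_q$ and $\rho_q^q\le\operatorname{dist}(\cdot\mid C)^{q-p}\rho_p^p$. Hence the constant depends on $p$, but the property does not.

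**Lemma 1.** *If the family is $L^p$-regular with constant $\kappa$, then it has gap $\kappa^{-p}$, and*
$$\int_T\operatorname{dist}(d\mid T_{C_t}(x))^p\,d\mu\ge\kappa^{-p}\qquad\text{for all }x\in C,\ d\in N_C(x),\ \|d\|=1.\tag{2}$$

*Proof.* The gap follows from $\rho_p(x)^p\le\mu\{t\mid x\notin C_t\}\operatorname{dist}(x\mid C)^p$. For (2), apply (1) at $x+sd$, whose distance to $C$ is $s$. As $s\downarrow0$, the quotient $\operatorname{dist}(x+sd\mid C_t)/s\le1$ decreases to $\operatorname{dist}(d\mid T_{C_t}(x))$. Dominated convergence gives (2). □

**Lemma 2.** *Suppose that, with positive probability, there is an $m$ for which $\{C_{t_1},\dots,C_{t_m}\}$ has intersection $C$ and is linearly regular. Then the family is $L^p$-regular.*

*Proof.* For some fixed $m$ and $K$, the event
$$\operatorname{dist}(x\mid C)\le K\sum_{i=1}^m\operatorname{dist}(x\mid C_{t_i})\quad\text{for all }x$$
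has probability $\pi>0$. It is measurable by separability. Taking expectations gives $\pi\operatorname{dist}(x\mid C)\le Km\rho_1(x)$. □

We use two classical facts.

* **Steinitz's theorem** (see [8]). A set that positively spans a space of dimension $c$ has a subset of at most $2c$ elements that does so.
* **Lovász's covering bound** [16]. Let subsets of a finite set, each of size at most $r$, carry nonnegative weights with sum $\tau$. If the subsets containing each element have total weight at least $1$, then at most $(1+\ln r)\tau$ of the subsets cover the set.

## 3. Finite reduction of infinite systems

Let $V$ be a Euclidean space. A closed convex set $D\subset V$ with $0\in\operatorname{int}D$ has the continuous gauge $\gamma_D(x)=\inf\{s>0\mid x\in sD\}$. For two such sets define
$$\Gamma(D,D')=\{x\in V\mid\gamma_D(x)=\gamma_{D'}(x)>0\}.$$
This is the cone over the common part of their boundaries.

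**Definition 2.** *A class of closed convex subsets of $V$, each with $0$ in its interior, is rigid if $\Gamma(D,D')$ has Lebesgue measure zero for any two distinct members $D,D'$.*

**Lemma 3.**

1. *There is a rigid class with the following property. If $h:V\to\mathbb R$ is convex and real-analytic with $h(0)<0$, then $\{h\le0\}$ is either $V$, a member of the class, or a slab. All half-spaces with $0$ in their interior are members.*
2. *There is a rigid class with the following property. If $L$ is a linear map from $V$ to the symmetric matrices of order $k$, then $\{x\mid I-L(x)\succeq0\}$ is an intersection of at most $k$ members.*

*Proof.* 1. Take the sets $D=\{h\le0\}$ for which $\{\gamma_D>0\}$ is nonempty and connected. This open set is the complement of the recession cone $D^\infty$.

If $D^\infty$ is not a subspace, choose $z\notin D^\infty$ with $-z\in D^\infty$. The segment from any $x\notin D^\infty$ to $z$ misses $D^\infty$, so the complement is connected. It is also connected if $D^\infty$ is a subspace of codimension at least two. In the remaining cases $D$ is $V$ or a slab.

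At a boundary point $y$ of $D$ we have $\langle\nabla h(y),y\rangle\ge-h(0)>0$. By the implicit function theorem, $\gamma_D$ is analytic where it is positive.

Let $D$ and $D'=\{h'\le0\}$ be members with $\Gamma(D,D')$ of positive measure. The analytic function $x\mapsto h'(x/\gamma_D(x))$ vanishes on $\Gamma(D,D')$, and hence on the connected set $\{\gamma_D>0\}$. Thus $\gamma_{D'}=\gamma_D$ wherever $\gamma_D>0$. By symmetry, $D=D'$.

2. Consider the irreducible homogeneous real polynomials $q(s,x)$ that are monic in $s$ and have only real roots in $s$ for every $x\in V$. By Gårding's theorem [9], the largest root $\lambda_q(x)$ is a sublinear function of $x$. Take the sets $D_q=\{\lambda_q\le1\}$, whose gauges are $(\lambda_q)_+$.

If $\Gamma(D_q,D_{q'})$ has positive measure, the resultant of $q$ and $q'$ with respect to $s$ vanishes on that set. It therefore vanishes identically, and irreducibility gives $q=q'$. So the class is rigid.

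The polynomial $\det(sI-L(x))$ is a product of at most $k$ such polynomials $q$. The set $\{I-L(x)\succeq0\}$ is the intersection of the corresponding sets $D_q$. □

*Remark 1.* The description of a spectrahedron through the factors of its determinant is standard; see [11].

The next theorem is the basis for all of our bounds. Note that its hypothesis involves no distances.

**Theorem 1.** *Let $\mathcal U$ be a rigid class in $V$, and let $C\subset V$ be closed and convex with $0\in\operatorname{int}C$. Suppose that each $C_t$ contains $C$ and is a finite, possibly empty, intersection of members of $\mathcal U$. Suppose that $\{t\mid x\notin C_t\}$ is measurable for every $x$, with measure at least $\delta>0$ when $x\notin C$.*

*Then there are finitely many distinct $D_1,\dots,D_M\in\mathcal U$, each sharing a boundary point with $C$, such that $C=\bigcap_jD_j$ and the sets*
$$E_j=\{t\mid C_t\subset D_j\}$$
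*satisfy $\mu(E_j)\ge\delta$. For $t\in E_j$, the set $D_j$ occurs in every representation of $C_t$ as a finite intersection of members of $\mathcal U$.*

*Proof.* Let $\sigma$ be the standard Gaussian measure on $V$. Consider the members $D\supset C$ of $\mathcal U$ with $\sigma(\Gamma(C,D))>0$. For two distinct such members, $\Gamma(C,D)\cap\Gamma(C,D')\subset\Gamma(D,D')$ is null. So there are at most countably many of them, say $D_1,D_2,\dots$. Put
$$\Gamma_j=\Gamma(C,D_j),\qquad\Gamma_0=\{\gamma_C>0\}\setminus\bigcup_{j\ge1}\Gamma_j .$$
Each $C_t$ is the closure of its intersection with a fixed countable dense subset of $V$, so $E_j$ is measurable. The function $\gamma_{C_t}(x)$ is measurable in $t$ and continuous in $x$, and hence jointly measurable.

Fix $t$ and a representation of $C_t$. The gauge of $C_t$ is the maximum of the gauges of the sets in the representation, and each of these is at most $\gamma_C$. Therefore, up to a null set, $\Gamma(C,C_t)$ is the union of those $\Gamma_j$ for which $D_j$ occurs.

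If $D_j$ occurs, then $t\in E_j$. Conversely, $t\in E_j$ gives $\gamma_{D_j}\le\gamma_{C_t}\le\gamma_C$. Then $\Gamma_j\subset\Gamma(C,C_t)$, so $D_j$ occurs. It follows that
$$\sigma(\Gamma(C,C_t)\cap\Gamma_0)=0,\qquad\sigma(\Gamma(C,C_t)\cap\Gamma_j)=\sigma(\Gamma_j)\mathbf 1_{E_j}(t)\quad(j\ge1).\tag{3}$$

Now let $\gamma_C(x)>0$. For $s>1$ the point $sx/\gamma_C(x)$ lies outside $C$, so $\mu\{t\mid\gamma_{C_t}(x)>\gamma_C(x)/s\}\ge\delta$. Letting $s\downarrow1$ gives
$$\mu\{t\mid x\in\Gamma(C,C_t)\}\ge\delta .$$
Integrate this inequality over $\Gamma_j$ and use (3) and Fubini's theorem. We obtain $\sigma(\Gamma_0)=0$, and $\mu(E_j)\ge\delta$ for $j\ge1$.

If there were infinitely many $j$, then $\limsup_jE_j$ would have measure at least $\delta$. This is impossible, because each $t$ lies in only finitely many $E_j$. Finally, $\sigma(\Gamma_0)=0$ means that $\gamma_C=\max\{0,\gamma_{D_1},\dots,\gamma_{D_M}\}$ almost everywhere. By continuity this holds everywhere, and so $C=\bigcap_jD_j$. □

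The main result of this section allows $C$ to have any dimension.

**Theorem 2.** *Let $X=\mathbb R^n$ and $c=n-\dim C$. Assume one of the following.*

*(a) Each $C_t$ is the solution set of one inequality $h(x)\le0$, with $h:\mathbb R^n\to\mathbb R$ convex and real-analytic.*

*(b) Each $C_t$ is the solution set of at most $k$ such inequalities.*

*(c) Each $C_t$ is the solution set of a linear matrix inequality of order at most $k$.*

*Put $\omega=1$ in case (a), and $\omega=1+\ln2k$ in cases (b) and (c).*

1. *If the family has gap $\delta$, then $C=\operatorname{aff}C\cap\bigcap_{t\in I}C_t$ for some $I\subset T$ with $|I|\le\omega/\delta$.*
2. *If the family is $L^p$-regular with constant $\kappa$, then there is a set $I\subset T$ with*
$$|I|\le\omega\kappa^p+2c$$
*such that $\{C_t\mid t\in I\}$ has intersection $C$ and is boundedly linearly regular.*
3. *If the family is $L^p$-regular, then almost surely $\{C_{t_1},\dots,C_{t_m}\}$ has intersection $C$ and is boundedly linearly regular for all large $m$. In this statement $k$ may depend on $t$ and need not be bounded.*

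*Proof.* Translate so that $0\in\operatorname{ri}C$, and let $V=\operatorname{span}C$. We first construct, for each $t$, a closed convex set $C_t'\subset\mathbb R^n$ with
$$C_t\subset C_t',\qquad0\in\operatorname{int}C_t',\qquad C_t'\cap V=C_t\cap V.\tag{4}$$

In cases (a) and (b), a defining function with $h(0)=0$ attains its maximum over $C$ at a relative interior point. It therefore vanishes on $C$, and by analyticity on $V$. Delete these inequalities to obtain $C_t'$.

In case (c), write $C_t=\{x\mid A(x)\succeq0\}$. Since $A(\pm x)\succeq0$ for small $x\in V$, the matrix $A(x)$ annihilates $\ker A(0)$ for all $x\in V$. Choose a matrix $R$ whose columns form a basis of the range of $A(0)$ and which satisfies $R^{\mathsf T}A(0)R=I$. Set $C_t'=\{x\mid R^{\mathsf T}A(x)R\succeq0\}$, with $C_t'=\mathbb R^n$ if $A(0)=0$.

By Lemma 3, Theorem 1 applies to the sets $C_t\cap V$ whenever the family has a gap. No bound on $k$ is needed for this. Let $D_j$ and $E_j$ be as in that theorem. Every $I_1\subset T$ that meets all the $E_j$ satisfies
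$$C=V\cap\bigcap_{t\in I_1}C_t.\tag{5}$$

1. In case (a), two sets $E_j$ and $E_{j'}$ can meet only if $D_j$ and $D_{j'}$ are opposite half-spaces supporting $C$. So each $E_j$ meets at most one other. Choose a common index for each intersecting pair, and one index from each remaining $E_j$. The number chosen equals the size of a disjoint subfamily of the $E_j$, so it is at most $1/\delta$.

In cases (b) and (c), each set $J(t)=\{j\mid t\in E_j\}$ has at most $2k$ elements. Give $J$ the weight $\mu\{t\mid J(t)=J\}/\delta$ and apply Lovász's bound.

2. By Lemma 1 and Part 1, there is a set $I_1$ satisfying (5) with $|I_1|\le\omega\kappa^p$. It remains to cut out $V$.

Let $d_1,\dots,d_r$ be a $1/(2\kappa)$-net of the unit sphere of $V^\perp=N_C(0)$. By (2), each set
$$E_i'=\{t\mid\operatorname{dist}(d_i\mid T_{C_t}(0))\ge1/\kappa\}$$
has positive measure. Take any finite set of indices that meets all the $E_i'$. No unit vector of $V^\perp$ lies in all the corresponding tangent cones. The corresponding normal cones $N_{C_t}(0)\subset V^\perp$ therefore positively span $V^\perp$.

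By Steinitz's theorem, at most $2c$ unit vectors $z_l$ from these cones positively span $V^\perp$. Let $I_2$ be the set of their indices. For some $K_1$ and all $x$,
$$\operatorname{dist}(x\mid V)\le K_1\max_l\langle z_l,x\rangle\le K_1\max_{t\in I_2}\operatorname{dist}(x\mid C_t).\tag{6}$$
Here and below an empty maximum is zero.

The gauges of the sets $C_t'$ are Lipschitz on $\mathbb R^n$. By (4) and (5), there is a $K_2$ such that, for $y\in V$,
$$\operatorname{dist}(y\mid C)\le\|y\|(\gamma_C(y)-1)_+\le K_2\|y\|\max_{t\in I_1}\operatorname{dist}(y\mid C_t).$$
Apply this to the projection $y$ of $x$ onto $V$ and use (6). This gives
$$\operatorname{dist}(x\mid C)\le K_3(1+\|x\|)\max_{t\in I_1\cup I_2}\operatorname{dist}(x\mid C_t),$$
which proves Part 2.

3. The last estimate holds for every finite index set that meets all the $E_j$ and all the $E_i'$. These are finitely many sets of positive measure, so a sample almost surely meets them all. □

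*Remark 2.* The bound $\kappa^p$ is attained. Take the $N$ half-planes bounding a regular $N$-gon, with equal weights. One may take $\kappa^p=N/\cos^p(\pi/N)$, which is less than $N+1$ for large $N$, and all $N$ half-planes are needed.

The logarithm in cases (b) and (c) is also needed. Label the sides of a regular $(2^r-1)$-gon by the nonzero vectors $i\in\mathbb F_2^r$. For $t$ uniform in $\mathbb F_2^r$, let $C_t$ be defined by the sides with $t\cdot i=1$. Each side occurs with probability $1/2$, so $\kappa$ stays bounded as $r\to\infty$. Here $k=2^{r-1}$, and fewer than $r$ of the sets always miss a side.

*Remark 3.* A Slater point does not imply (1). The half-planes supporting a disc are linearly regular with constant $1$ in the supremum norm. By Theorem 2, no probability measure makes them an $L^p$-regular description of the disc.

*Remark 4.* Given a gap $\delta$, the $\varepsilon$-net theorem [10] produces a defining subfamily whose size is proportional, up to a logarithm, to $1/\delta$ times a Vapnik–Chervonenkis dimension. That dimension grows with $n$ and with the complexity of the constraints, and it is infinite for the analytic class. The scenario theory of Calafiore and Campi [6] applies to arbitrary convex sets, but it treats one objective function at a time and does not recover $C$.

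We can now show that the sufficient condition of Lemma 2 is also necessary in two broad cases. The semialgebraic case is an application of the uniform law of large numbers.

**Theorem 3.** *Let $X=\mathbb R^n$. Assume either that every $C_t$ is semialgebraic, with no bound on its complexity, or that $C$ is bounded and every $C_t$ is defined by finitely many convex real-analytic inequalities on $\mathbb R^n$. The following are equivalent.*

1. *The family is $L^p$-regular.*
2. *Almost surely, $\{C_{t_1},\dots,C_{t_m}\}$ has intersection $C$ and is linearly regular for some $m$.*
3. *The event in statement 2 has positive probability.*

*Proof.* By Lemma 2 we need only show that 1 implies 2. In the analytic case, use Part 3 of Theorem 2. Since $C$ is bounded, bounded linear regularity implies linear regularity [4, Theorem 6].

In the semialgebraic case, let $\mathcal S_k$ consist of the nonempty closed convex sets that are Boolean combinations of at most $k$ polynomial inequalities of degree at most $k$. These are the fibers $S_w$ of one semialgebraic family.

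Put $T^k=\{t\mid C_t\in\mathcal S_k\}$. The sequences $(\operatorname{dist}(x\mid S_w))_{x\in\mathbb Q^n}$ form a Borel image of a semialgebraic set, and hence a universally measurable set. As $\mu$ is complete, $T^k$ is measurable. Moreover $\mu(T^k)\uparrow1$.

The relation $\operatorname{dist}(x\mid S_w)>s$ is semialgebraic. So the sets $\{t\in T^k\mid\operatorname{dist}(x\mid C_t)>s\}$, indexed by $(x,s)$, have finite Vapnik–Chervonenkis dimension [21]. On a countable class of finite dimension, the empirical measures $\mu_m$ converge to $\mu$ uniformly, almost surely [22]. Letting $k\to\infty$, we conclude that almost surely
$$\Delta_m=\sup_{x\in\mathbb Q^n,\ s\in\mathbb Q}\big|(\mu_m-\mu)\{t\mid\operatorname{dist}(x\mid C_t)>s\}\big|\to0 .$$
The same bound $\Delta_m$ holds for real $s$, by monotone limits. Integrating against $ps^{p-1}ds$ over $[0,\operatorname{dist}(x\mid C)]$ gives
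$$\frac1m\sum_{i=1}^m\operatorname{dist}(x\mid C_{t_i})^p\ge(\kappa^{-p}-\Delta_m)\operatorname{dist}(x\mid C)^p$$
for rational $x$, and by continuity for all $x$. Statement 2 follows. □

**Example 1.** *For every $\kappa>1$ there is an $L^p$-regular family in $\mathbb R^2$ with constant $\kappa$, defined by strongly convex $C^\infty$ inequalities, such that $C=\mathbb B$ and no finite subfamily has intersection $C$.*

Let $F$ be a closed nowhere dense subset of the unit circle, of normalized length at least $\kappa^{-p}$. Choose a nonnegative $\varphi\in C_c^\infty(\mathbb R^2)$ whose zeros on the circle are exactly the points of $F$. For small $\epsilon>0$, the function $h(x)=\|x\|^2-1-\epsilon\varphi(x)$ is strongly convex. The set $D=\{h\le0\}$ contains $\mathbb B$, and points of the circle outside $F$ are interior to $D$. At $z\in F$ we have $h(z)=0$ and $\nabla h(z)=2z$.

Let $C_t$ be $D$ rotated through a uniformly distributed angle $t$. If $\|x\|>1$, then with probability at least $\kappa^{-p}$ the point $x/\|x\|$ lies in the rotated copy of $F$. In that case $\operatorname{dist}(x\mid C_t)=\|x\|-1$. Hence $C=\mathbb B$ and (1) holds.

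Finitely many rotations of $F$ cannot cover the circle. An uncovered point is interior to each of the corresponding sets, so their intersection is larger than $\mathbb B$.

## 4. Systems of linear inequalities

In this section $X$ may be infinite dimensional, and
$$C_t=\{x\mid\langle a_t,x\rangle\le b_t\},\qquad\|a_t\|=1,\tag{7}$$
with $a_t$ and $b_t$ measurable. Let $A$ be the closed affine hull of $C$. We do not assume that $C$ has interior relative to $A$.

**Lemma 4.** *If the family (7) has gap $\delta$, there are distinct proper closed half-spaces $H_1,\dots,H_M$ of $A$ such that $C=A\cap\bigcap_jH_j$ and each set $E_j=\{t\mid C_t\cap A=H_j\}$ has measure at least $\delta$. In particular, $M\le1/\delta$. Moreover, $C$ has interior relative to $A$.*

*Proof.* Let $x_1,x_2,\dots$ be dense in $C$. Put $A_k=\operatorname{aff}\{x_1,\dots,x_k\}$ and $A_\infty=\bigcup_kA_k$. Then $C\cap A_k$ has interior in $A_k$, and $A_\infty$ is dense in $A$.

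At level $k$, partition $T$ according to the trace $C_t\cap A_k$. The classes are measurable, and the partitions become finer as $k$ grows. Call a class *heavy* if its measure is at least $\delta$.

Let $y\in A_\infty\setminus C$. For every large $k$, Theorem 1 applied in $A_k$ gives a heavy class of level $k$ whose constraints exclude $y$. Each level has at most $1/\delta$ heavy classes. By König's lemma there is a nested sequence of such classes. Its intersection has measure at least $\delta$, and its constraints have a common trace on $A_\infty$ that excludes $y$. By density they have a common trace on $A$, which is a proper half-space of $A$.

Let $H_1,\dots,H_M$ be all the proper traces on $A$ that have probability at least $\delta$, and set $P=A\cap\bigcap_jH_j$. We have shown that $P\cap A_\infty\subset C\subset P$. No proper closed hyperplane of $A$ contains $C$, so each $H_j$ has a point of $C$ in its interior. The average of these points is interior to $P$. Hence $P\cap A_\infty$ is dense in $P$, and $P=C$. □

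**Theorem 4.** *If the family (7) is $L^p$-regular with constant $\kappa$, then $C$ is the intersection of at most $\kappa^{\max\{p,2\}}$ of the half-spaces $C_t$.*

*Proof.* Since $\rho_p\le\rho_2$ for $p\le2$, we may assume that $p\ge2$. Apply Lemma 4 with $\delta=\kappa^{-p}$.

Let $\bar x$ be interior to $C$ relative to $A$, and set $E_0=\{t\mid\langle a_t,\bar x\rangle=b_t\}$. For $t\in E_0$, the vector $a_t$ lies in $Y=(A-\bar x)^\perp=N_C(\bar x)$. Thus $E_0$ is disjoint from $E_1,\dots,E_M$, and $M\delta\le1-\mu(E_0)$.

Let $e_1,\dots,e_c\in Y$ be orthonormal. Summing (2) over the vectors $\pm e_i$ gives
$$2c\,\delta\le\int_{E_0}\sum_{i=1}^c|\langle a_t,e_i\rangle|^p\,d\mu\le\mu(E_0).$$
So $Y$ is finite dimensional, and we may take $c=\dim Y$. By (2), the vectors $a_t$, $t\in E_0$, positively span $Y$. By Steinitz's theorem, at most $2c$ of these constraints define $A$. Together with one constraint from each $E_j$, $j\ge 1$, they define $C$, and $2c+M\le1/\delta$. □

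A smallest defining subsystem may have a much larger constant than the original system. We now ask how many constraints are needed to keep the constant.

**Theorem 5.** *Let the family (7) be $L^p$-regular with constant $\kappa$. Let $\epsilon,\eta\in(0,1)$ and*
$$m\ge576\,\epsilon^{-2}\kappa^p\big(p^2\kappa^p+\ln(1/\eta)\big).$$
*Then, with probability at least $1-\eta$,*
$$(1-\epsilon)\operatorname{dist}(y\mid C)^p\le\frac{\kappa^p}m\sum_{i=1}^m\operatorname{dist}(y\mid C_{t_i})^p\qquad\text{for all }y\in X.$$

*Proof.* Put $\delta=\kappa^{-p}$ and take $H_1,\dots,H_M$ from Lemma 4. For $x\in C$ let $S(x)=\{t\mid\langle a_t,x\rangle=b_t\}$.

Suppose that $x,x'\in C$ lie on the boundaries of the same sets $H_j$. Then $x+s(x-x')\in C$ for small $s>0$, so every constraint active at $x$ is active at $x'$. By symmetry, $S(x)=S(x')$. Hence there are at most $2^M\le e^{\kappa^p}$ distinct sets $S(x)$.

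Fix one of them, $S$, and define
$$f_d(t)=\mathbf 1_S(t)\langle a_t,d\rangle_+^p,\qquad\mathcal D_S=\Big\{d\in\mathbb B\ \Big|\ \int f_d\,d\mu=\delta\Big\},\qquad Z_S=\sup_{d\in\mathcal D_S}\sum_{i=1}^m\big(\delta-f_d(t_i)\big).$$
We ignore $S$ if $\mathcal D_S$ is empty. By separability the supremum may be taken over a countable set.

The function $s\mapsto s_+^p$ is $p$-Lipschitz on $[-1,1]$ and vanishes at $0$. Symmetrization with independent signs $\xi_i$ and the contraction principle [13, Theorem 4.12] give
$$\mathbb EZ_S\le4p\,\mathbb E\Big\|\sum_{i=1}^m\xi_ia_{t_i}\Big\|\le4p\sqrt m .$$
The functions $\delta-f_d$ have mean zero, absolute value at most $1$, and variance at most $\delta$. For such a class, Bousquet's inequality [3] states that
$$Z_S\le\mathbb EZ_S+\sqrt{2u(m\delta+2\mathbb EZ_S)}+u/3$$
with probability at least $1-e^{-u}$. The right side is at most
$$8p\sqrt m+\sqrt{2um\delta}+4u/3 .$$
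Take $u=\kappa^p+\ln(1/\eta)$. By the choice of $m$, each of these three terms is at most $\epsilon m\delta/3$. So with probability at least $1-\eta$ we have $Z_S\le\epsilon m\delta$ for every $S$.

Assume this event occurs, and let $y\notin C$. Let $x$ be the projection of $y$ onto $C$, and put $d=(y-x)/\|y-x\|$ and $S=S(x)$. By (2), $\int f_d\,d\mu\ge\delta$, so $\theta d\in\mathcal D_S$ for some $\theta\in(0,1]$. Hence
$$\sum_if_d(t_i)\ge\sum_if_{\theta d}(t_i)\ge(1-\epsilon)m\delta .$$
The result follows because $\operatorname{dist}(y\mid C_t)^p\ge\operatorname{dist}(y\mid C)^pf_d(t)$. □

*Remark 5.* In $\mathbb R^n$, general results on relative approximation [15] give a sample size of order $n\kappa^p\ln(2\kappa)$ for fixed $p,\epsilon,\eta$. Theorem 5 does not involve $n$, because Lemma 4 bounds the number of active sets.

For linear equations and $p=2$, the theorem of [1] gives $O(\kappa^2)$ reweighted equations with constant $O(\kappa)$. The next result shows that this fails for inequalities, and that the order in Theorem 5 is optimal for $p\le2$. We make no optimality claim for $p>2$.

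**Theorem 6.** *Let $1\le p\le2$ and $L\ge1$. There is a $c_{p,L}>0$ with the following property. For arbitrarily large $\kappa$ there is a finite family of half-spaces in a Euclidean space that is $L^p$-regular with constant $\kappa$, and for which every probability measure $\nu$ on the index set satisfying*
$$\operatorname{dist}(y\mid C)\le L\kappa\Big(\int\operatorname{dist}(y\mid C_t)^p\,d\nu\Big)^{1/p}\qquad\text{for all }y\tag{8}$$
*is supported on at least $c_{p,L}\kappa^{2p}$ indices.*

*Proof.* For $p=1$, take $b_t=0$ and let $a_t$ be uniform on $n^{-1/2}\{-1,1\}^n$. Then $C=\{0\}$. Khintchine's inequality $\mathbb E|\sum_i\xi_ix_i|\ge\|x\|/\sqrt2$ shows that we may take $\kappa=\sqrt{8n}$. More than $n=\kappa^2/8$ half-spaces are needed to define $C$.

Now let $1<p\le2$. Fix integers $B\ge25$ and $W\ge1$. Lemma 5 in the appendix provides a $2BW\times W$ matrix $G$ such that every submatrix with at most $W$ rows has norm at most $1$, and
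$$\|(Gw)_+\|^2\ge\frac B{72\ln B}\|w\|^2\qquad\text{for all }w.\tag{9}$$

*The system.* The variables are $v\in\mathbb R^{W\times B}$ and $z\in\mathbb R^{2BW}$. Put $\theta=1/(8BW)$ and define the linear forms
$$\beta_j=B^{-1/2}\sum_{l=1}^Bv_{jl},\qquad g_i=z_i-(G\beta)_i .$$
There are four groups of constraints:
$$\text{(I)}\ \pm(v_{jl}-B^{-1/2}\beta_j)\le0,\qquad\text{(II)}\ v_{jl}\le0,\qquad\text{(III)}\ g_i\le0,\qquad\text{(IV)}\ \beta_j+\theta g_i\le0 .$$
Each group has total mass $1/4$, spread uniformly over its members. All the forms are nonzero and have norm at most $2$, and $g_i$ has norm at most $\sqrt2$. Group (IV) is implied by the others.

*Regularity of the system.* Let $y\notin C$, let $x$ be its projection onto $C$, and put $d=y-x$. Define
$$J=\{j\mid\beta_j(x)=0\},\qquad S=\{i\mid g_i(x)=0\}.$$
The constraints active at $x$ include all of (I), those of (II) with $j\in J$, those of (III) with $i\in S$, and those of (IV) with $(i,j)\in S\times J$. These forms take the same values at $y$ and at $d$. Let $r_1,\dots,r_4$ be the $\ell^p$ norms of their positive parts, group by group. From the masses of the constraints,
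$$r_1,\ r_2,\ r_3,\ W^{-1/p}r_4\ \le\ 2(8BW)^{1/p}\rho_p(y).\tag{10}$$

Put $u_j=\beta_j(d)_+$ for $j\in J$, and $u_j=0$ otherwise. Since $p\le2$, we have $\|u\|\le\|u\|_p\le r_2$.

Modify $d$ as follows. Replace its coordinate $v_{jl}$ by $B^{-1/2}(\beta_j(d)-u_j)$, and for $i\in S$ decrease its coordinate $z_i$ by $(g_i(d)+(Gu)_i)_+$. The resulting vector lies in $T_C(x)$. Since $d\in N_C(x)$,
$$\|d\|=\operatorname{dist}(d\mid T_C(x))\le r_1+r_2+r_3+\|G_Su\|,\tag{11}$$
where $G_S$ consists of the rows indexed by $S$. Splitting $S$ into blocks of at most $W$ rows gives
$$\|G_Su\|\le(1+|S|/W)^{1/2}\|u\|\le r_2+(|S|/W)^{1/p}\|u\|_p.\tag{12}$$
For $(i,j)\in S\times J$ we have $u_j\le(\beta_j(d)+\theta g_i(d))_++\sqrt2\,\theta\|d\|$. Taking $\ell^p$ norms over $S\times J$ yields
$$(|S|/W)^{1/p}\|u\|_p\le W^{-1/p}r_4+(2BW)^{1/p}\sqrt2\,\theta\|d\|\le W^{-1/p}r_4+\tfrac12\|d\|.\tag{13}$$
By (11)–(13), $\|d\|\le2(r_1+2r_2+r_3+W^{-1/p}r_4)$. By (10), the family is $L^p$-regular with constant
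$$\kappa=20(8BW)^{1/p}.$$

*Small subsystems.* Suppose that $\nu$ is supported on at most $W^2/2$ indices. For at least $W/2$ values of $j$, the support contains at most $W$ constraints of group (IV) with that $j$. Among these values, choose one for which the constraints $v_{jl}\le0$, $1\le l\le B$, have total $\nu$-mass at most $2/W$. Let $R$ be the set of $i$ for which constraint $(i,j)$ of group (IV) is in the support. Then $|R|\le W$.

Define a point $y$ as follows. Set $v_{jl}=B^{-1/2}$ for this $j$ and all $l$, and set the other entries of $v$ to zero. Then $\beta(y)=e_j$. Choose $z$ so that $g_i(y)=-1/\theta$ for $i\in R$ and $g_i(y)=0$ otherwise. The only constraints in the support that $y$ can violate are $v_{jl}\le0$. Therefore
$$\Big(\int\operatorname{dist}(y\mid C_t)^p\,d\nu\Big)^{1/p}\le B^{-1/2}(2/W)^{1/p}.$$

Let $x'=(v',z')\in C$ and $w=e_j-\beta(x')$. Since $\beta_j(x')\le0$, we have $\|w\|\ge1$. For $i\notin R$ we have $z_i-z_i'\ge(Gw)_i$. So (9) gives, for large $B$,
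$$\|y-x'\|^2\ge\|(Gw)_+\|^2-\|G_Rw\|^2\ge\frac B{72\ln B}-1 .$$
Thus (8) would imply
$$\Big(\frac B{72\ln B}-1\Big)^{1/2}\le20\cdot16^{1/p}L\,B^{1/p-1/2}.$$
Since $p>1$, this is false for a sufficiently large $B$ depending only on $p$ and $L$. Fix such a $B$. Then every $\nu$ satisfying (8) has more than $W^2/2$ indices in its support. This number is a fixed positive multiple of $\kappa^{2p}$, and $W$ is arbitrary. □

## 5. Integral error bounds and convergence rates

We return to the functionals mentioned in [4]. Let $(T,\lambda)$ be a $\sigma$-finite measure space. Let $h:T\times\mathbb R^n\to\mathbb R$ be measurable in $t$ and convex in $x$, and suppose that
$$H(x)=\int_Th_+(t,x)\,d\lambda(t)$$
is finite for every $x$.

**Corollary 1.** *Assume that every $h(t,\cdot)$ is semialgebraic, or that every $h(t,\cdot)$ is a maximum of finitely many convex real-analytic functions. Let $\Sigma=\{H=0\}$ be nonempty and bounded. If*
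$$\alpha\operatorname{dist}(x\mid\Sigma)\le H(x)\qquad\text{for all }x$$
*with some $\alpha>0$, then finitely many of the inequalities $h(t,x)\le0$ define $\Sigma$.*

*Proof.* Discard a null set so that $\Sigma\subset C_t=\{h(t,\cdot)\le0\}$ for all $t$. Let $\ell(t)$ be the sum of the values of $h_+(t,\cdot)$ at the vertices of a simplex containing $\Sigma+2\mathbb B$. Then $\ell$ is integrable and bounds $h_+(t,\cdot)$ on $\Sigma+2\mathbb B$. By convexity, it is a Lipschitz constant for $h_+(t,\cdot)$ on $\Sigma+\mathbb B$.

The projection onto $C_t$ is nonexpansive and fixes $\Sigma$, so it maps $\Sigma+\mathbb B$ into itself. Hence $h_+(t,x)\le\ell(t)\operatorname{dist}(x\mid C_t)$ on that set, and
$$\alpha\operatorname{dist}(x\mid\Sigma)\le\int_T\operatorname{dist}(x\mid C_t)\,\ell(t)\,d\lambda\qquad(x\in\Sigma+\mathbb B).$$
Convexity along rays normal to $\Sigma$ extends this inequality to all $x$. Apply Theorem 3 to the completion of the probability measure proportional to $\ell\,d\lambda$. □

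The solution set of a linear program is a set of weak sharp minima [5]. We obtain a converse for expectations of polyhedral functions, with no assumption on the distribution beyond integrability.

**Corollary 2.** *Let $f(x)=\int f_t(x)\,d\mu$, where each $f_t:\mathbb R^n\to\mathbb R$ is polyhedral convex and $t\mapsto f_t(x)$ is integrable for every $x$. If $S=\arg\min f$ is a nonempty bounded set of weak sharp minima, then $S$ is a polytope.*

*Proof.* We may assume that $S$ is not a single point. Since $f$ is constant on $S$, the nonnegative quantity $f_t(x)+f_t(x')-2f_t((x+x')/2)$ has integral zero for all $x,x'\in S$. Using a countable dense set of pairs, we find that almost every $f_t$ is affine on $S$.

Let $l_t$ be the affine extension of $f_t|_S$ to $\operatorname{aff}S$. On $\operatorname{aff}S$ we have $f_t\ge l_t$ by convexity. Also $\int l_t\,d\mu=\min f$ there, because $l_t(x)$ is a fixed affine combination of values of $f_t$ on $S$. Apply Corollary 1 to $h(t,\cdot)=f_t-l_t$ on $\operatorname{aff}S$. □

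*Remark 6.* Shapiro and Homem-de-Mello [20] showed that sampling gives exact solutions of convex stochastic programs that have a sharp minimizer, and of polyhedral programs with finitely many scenarios. Corollary 2 concerns the opposite question of what weak sharpness forces on the problem.

Finally, call a method *conservative* if its iterates satisfy $x_m=x_0$ whenever $x_0\in C_{t_1}\cap\dots\cap C_{t_m}$. Random projections and random subgradient projections are conservative, for any relaxation parameters.

**Corollary 3.** *Assume (a), (b) or (c) of Theorem 2, and let $\operatorname{int}C\neq\emptyset$. Suppose that, for some $q<1$, a conservative method satisfies*
$$\limsup_{m\to\infty}\big(\mathbb E\operatorname{dist}(x_m\mid C)^2\big)^{1/m}\le q\qquad\text{for every }x_0 .$$
*Then at most $\omega/(1-q)$ of the sets $C_t$ define $C$.*

*Proof.* For $x_0\notin C$ we have
$$\mathbb E\operatorname{dist}(x_m\mid C)^2\ge\mu\{t\mid x_0\in C_t\}^m\operatorname{dist}(x_0\mid C)^2 .$$
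So the family has gap $1-q$, and Part 1 of Theorem 2 applies. □

## A. A matrix lemma

**Lemma 5.** *For all integers $B\ge25$ and $W\ge1$, there is a $2BW\times W$ matrix $G$ that satisfies (9) and whose submatrices with at most $W$ rows have norm at most $1$.*

*Proof.* We use the following estimate [7, Theorem II.13]. For an $r\times W$ standard Gaussian matrix with $r\ge W$, each of the events
$$s_{\max}>\sqrt r+\sqrt W+\tau,\qquad s_{\min}<\sqrt r-\sqrt W-\tau$$
has probability at most $e^{-\tau^2/2}$.

Let $Q$ be a $BW\times W$ standard Gaussian matrix. Taking $\tau=\sqrt{2W}$ shows that $s_{\min}(Q)\ge\frac12\sqrt{BW}$, except with probability at most $e^{-W}$.

There are at most $(eB)^W$ choices of $W$ rows. Taking $\tau=\sqrt{2W\ln(e^2B)}$ shows that all the corresponding submatrices have norm at most $3\sqrt{W\ln B}$, except with probability at most $e^{-W}$.

Since $2e^{-W}<1$, some $Q$ has both properties. Let $G$ consist of the rows of $Q$ and of $-Q$, divided by $3\sqrt{2W\ln B}$. A set of at most $W$ rows of $G$ uses each row of $Q$ at most twice, which gives the norm bound. Finally,
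$$\|(Gw)_+\|^2=\frac{\|Qw\|^2}{18W\ln B}\ge\frac B{72\ln B}\|w\|^2 .\qquad\square$$
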